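# Minimal bearing excitation in bearing persistently exciting formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bearings must vary in time for a formation on a connected undirected graph in $\mathbb R^d$ $(d\ge2)$ to be *Bearing Persistently Exciting* (BPE). When arbitrary motions are allowed, a set of edges can be the set of persistently exciting (PE) bearings if and only if it contains every bridge. A BPE formation may therefore have no PE bearing, and two known necessary conditions need an extra hypothesis, such as periodicity. For periodic motions, the possible sets are characterized at every configuration. At almost every configuration their least size is given by an exact formula in terms of rigid components, and it is attained by a single sinusoid of arbitrarily small amplitude. The least value of this formula over graphs with $n\ge3$ agents and $m$ edges is $\max\{1,\ d(n-1)-(d-1)m,\ m-\binom{n-1}{2}-1\}$. For fixed $d$, the formula can be evaluated in polynomial time on graphs of bounded degeneracy. On general graphs its evaluation is NP-hard and W[1]-hard, and under the Almost-Exponential Time Hypothesis it is also hard to approximate.

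## 1 Introduction

Constant bearings determine a formation at best up to translation and scale, and they do so when the formation is Infinitesimally Bearing Rigid (IBR) (Zhao & Zelazo 2016). The graphs that are generically IBR are described by a count (Whiteley 1996), and the number of edges they need is known (Trinh et al. 2020). Time-varying bearings carry more information. Tang et al. (2021a) showed that the BPE property suffices to recover a configuration up to translation from bearings and velocities. They also showed that a BPE reference can be tracked, locally and exponentially, on any connected graph. Leader-follower versions appear in Tang et al. (2021b) and Bouazza et al. (2026).

Excitation has a price, since each excited bearing must keep turning. Tang et al. (2021a) state the lower bound $d(n-1)-(d-1)m$ on the number of PE bearings when there are too few edges for rigidity. They also give criteria for trees, for IBR formations and for vertex addition. For an IBR formation, one PE bearing is enough. These statements treat the PE bearings as given, but bearings cannot be varied independently: turning one of them may force many others to turn. This paper asks *which sets of bearings can actually be the excited ones, and how small such a set can be*.

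For arbitrary motions, the only constraint is that bridges be PE (Theorem 3). This contradicts two necessity statements of Tang et al. (2021a), and Theorem 1 gives a replacement valid for all motions. For periodic motions, Theorem 2 describes the possible sets at every configuration. The main result, Theorem 4, gives their least size at every *regular* configuration, and almost every configuration is regular. The same number bounds from below how many bearings turn appreciably in a time window of any BPE motion that starts the window at that configuration. Theorem 5 gives the sharp bound in terms of $n$ and $m$. Adding edges first lowers the required excitation and later raises it: a tree needs $n-1$ excited bearings, a minimally rigid graph needs one, and a complete graph needs $n-2$. Theorem 6 treats the complexity.

The static tools used here are known. They are the generic-hyperplane theorem of Lovász (1977), rigid components (see Kennedy et al. 2012 for the bearing setting) and the matroid greedy algorithm (Edmonds 1971). Our scale-fixing sets correspond to rigid direction-length frameworks whose length edges are parallel to direction edges, which were studied by Jackson & Keevash (2011). For planar IBR graphs, our number equals the fewest edge deletions that destroy rigidity. Cong et al. (2026) proved that this quantity is NP-hard to compute. Theorem 6 adds W[1]-hardness and conditional inapproximability, and it covers bearing rigidity in every fixed dimension.

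Section 2 fixes notation. Section 3 characterizes the excited sets, Section 4 finds the smallest ones and Section 5 discusses their computation. Examples are given in Section 6 and final comments in Section 7.

## 2 Preliminaries

Throughout, $d\ge2$. For a unit vector $y\in\mathbb R^d$, let $\pi_y:=I_d-yy^\top$.

### 2.1 Graph theory

The graph $G=(V,E)$ is simple, undirected and connected, with $n\ge2$ vertices and $m$ edges. A *bridge* is an edge whose deletion disconnects $G$. For $F\subseteq E$, let $V(F)$ be the set of its endpoints, and let $r(F)$ be $n$ minus the number of connected components of $(V,F)$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different parts. A graph has *degeneracy* at most $\Delta$ if each of its subgraphs has a vertex of degree at most $\Delta$.

### 2.2 Formations and bearing rigidity

Orient the edges arbitrarily. For $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$ and $e=ij$, write $\bar x_e:=x_j-x_i$. A *configuration* is a vector $p\in\mathbb R^{dn}$ with $\bar p_e\neq0$ for all $e$. Its bearings are $g_e:=\bar p_e/\|\bar p_e\|$. The Laplacian $L$ and the bearing Laplacian $L_B(p)$ are defined by
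$$x^\top Lx=\sum_{e\in E}\|\bar x_e\|^2,\qquad x^\top L_B(p)x=\sum_{e\in E}\|\pi_{g_e}\bar x_e\|^2 .$$
The null space of $L$ consists of the translations. For $F,S\subseteq E$, define
$$\mathcal Z_p(F):=\{x:\ \bar x_e\in\operatorname{span}(\bar p_e)\ \ \forall e\in F\},\qquad \rho_p(F):=dn-\dim\mathcal Z_p(F),$$
$$\mathcal N_p(S):=\{x\in\mathcal Z_p(E):\ \bar x_e=0\ \ \forall e\in S\},\qquad \nu_p(S):=\dim\mathcal N_p(S)-d .$$
Thus $\rho_p(E)=\operatorname{rank}L_B(p)$, and the formation is IBR when this rank is $dn-d-1$.

**Definition 1.** A set $S\subseteq E$ is *scale-fixing* at $p$ if $\nu_p(S)=0$. A set $F\subseteq E$ is *closed* at $p$ if $\rho_p(F\cup\{e\})>\rho_p(F)$ for every $e\in E\setminus F$.

On $\mathcal Z_p(E)$, the equation $\bar x_e=0$ is a single linear condition. Moreover, $p\in\mathcal Z_p(E)$, and each edge contributes at most $d-1$ to $\rho_p$. Every scale-fixing set therefore satisfies
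$$|S|\ \ge\ \nu_p(\emptyset)=d(n-1)-\rho_p(E)\ \ge\ \max\{1,\ d(n-1)-(d-1)m\}.\tag{1}$$

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The functions $\rho_p$ and $\nu_p$ are determined by ranks of matrices whose entries are rational-coefficient polynomials in $p$. They are therefore the same at all generic configurations, and we denote them there by $\rho$ and $\nu$. A configuration is *regular* if $\rho_p=\rho$ and $\nu_p=\nu$ on all subsets of $E$. The regular configurations form an open set of full measure.

## 3 Bearing excitation in $\mathbb R^d$

Subsection 3.1 relates the BPE property to the bearings that turn within a time window. Subsection 3.2 determines the possible sets of PE bearings.

### 3.1 Persistence of excitation

A *motion* is a continuous map $t\mapsto p(t)$ from $[0,\infty)$ to the set of configurations.

**Definition 2** (Tang et al. 2021a). A motion is BPE if there are constants $T,\mu>0$ such that
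$$\frac1T\int_t^{t+T}L_B(p(\tau))\,d\tau\ \ge\ \mu L\qquad\forall t\ge0.\tag{2}$$
A bearing $g_e$ is PE if there are $T,\mu>0$ such that $\frac1T\int_t^{t+T}\pi_{g_e(\tau)}d\tau\ge\mu I_d$ for all $t\ge0$.

For configurations $p$ and $q$, let $\alpha_e(p,q)\in[0,1]$ be the sine of the angle between $\bar p_e$ and $\bar q_e$. Given a motion, put
$$S_\epsilon(t,T):=\Big\{e\in E:\ \max_{\tau\in[t,t+T]}\alpha_e(p(t),p(\tau))\ge\epsilon\Big\}.$$

**Theorem 1.** *Consider a motion $p(\cdot)$.*

1. *If (2) holds, then $S_{\sqrt\mu}(t,T)$ is scale-fixing at $p(t)$ for every $t$. In particular, its size obeys (1).*
2. *Assume that the bearings are uniformly continuous and that, up to translation, $p(t)$ stays in a compact set of regular configurations. Then the motion is BPE if and only if there are $T,\epsilon>0$ such that $S_\epsilon(t,T)$ is scale-fixing at $p(t)$ for every $t$.*

**Proof.** *Item (1).* Let $S=S_{\sqrt\mu}(t,T)$, and suppose that $x\in\mathcal N_{p(t)}(S)$ is not a translation. Then $\bar x_e=0$ on $S$. For $e\notin S$,
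$$\|\pi_{g_e(\tau)}\bar x_e\|=\alpha_e(p(t),p(\tau))\,\|\bar x_e\|,$$
and this sine is less than $\sqrt\mu$ throughout the window. Hence $x^\top L_B(p(\tau))x<\mu\,x^\top Lx$ on the window, which contradicts (2).

*Item (2).* Necessity is Item (1). For sufficiency, fix $t$ and let $S=S_\epsilon(t,T)$. This set is scale-fixing at every regular configuration. By compactness, and since there are finitely many edge sets, some $c_1>0$ independent of $t$ and $\tau$ satisfies
$$x^\top L_B(p(\tau))x+\sum_{e\in S}\|\bar x_e\|^2\ \ge\ c_1\,x^\top Lx\qquad\forall x.\tag{3}$$

For $e\in S$, some $\tau\in[t,t+T]$ satisfies
$$\pi_{g_e(t)}+\pi_{g_e(\tau)}\ \ge\ \big(1-|g_e(t)^\top g_e(\tau)|\big)I_d\ \ge\ \tfrac{\epsilon^2}{2}I_d .$$
Choose $\eta\in(0,T]$ so that every $\pi_{g_e}$ varies by at most $\epsilon^2/8$ in norm on intervals of length $\eta$. Integrate over two such subintervals of the window, one containing $t$ and one containing $\tau$. This gives $\frac1T\int_t^{t+T}\pi_{g_e}\ge c_2I_d$ with $c_2=\eta\epsilon^2/(8T)$.

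Let $Q$ be the average of $x^\top L_Bx$ over the window. Then $\sum_{e\in S}\|\bar x_e\|^2\le Q/c_2$. Averaging (3) yields $(1+1/c_2)Q\ge c_1x^\top Lx$, which gives (2). ∎

### 3.2 Periodic and aperiodic motions

A continuous unit vector that stays on one line is constant. Hence the integral of $\pi_{g_e}$ over a compact interval is positive definite exactly when $g_e$ is nonconstant on it. The next lemma says which bearings can be held constant while all the others vary.

**Lemma 1.** *Let $p$ be a configuration and let $F\subseteq E$.*

1. *If a motion passes through $p$ during an interval, and $F$ is the set of edges with constant bearing on that interval, then $F$ is closed at $p$.*
2. *If $F$ is closed at $p$, there is $q\in\mathbb R^{dn}$ such that, for all small $a\ne0$, the configuration $p+aq$ has the bearings of $p$ on $F$ and $\alpha_e(p,p+aq)>0$ for all $e\notin F$.*

**Proof.** In Item (1), the motion stays in $\mathcal Z_p(F)$ on the interval. If $\rho_p(F\cup\{e\})=\rho_p(F)$, it also stays in $\mathcal Z_p(\{e\})$. Then $g_e$ is constant, so $e\in F$.

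In Item (2), the spaces $\mathcal Z_p(F\cup\{e\})$ with $e\notin F$ are finitely many proper subspaces of $\mathcal Z_p(F)$. Take $q\in\mathcal Z_p(F)$ outside all of them. ∎

**Theorem 2.** *Let $p$ be any configuration. A set $S\subseteq E$ is the set of PE bearings of some periodic BPE motion with $p(0)=p$ if and only if $E\setminus S$ is closed and $S$ is scale-fixing at $p$. In that case one may take*
$$p(t)=p+a\sin(\omega t)\,q,\tag{4}$$
*with a suitable $q$, any $\omega>0$ and any sufficiently small $a>0$.*

**Proof.** Along a periodic motion with $p(0)=p$, a bearing is PE exactly when it is nonconstant. Let $S$ be the set of these edges. The integral of $\pi_{g_e}$ over a period is positive definite for $e\in S$. For $e\notin S$ it has null space $\operatorname{span}(\bar p_e)$. The integral of $L_B$ over a period therefore has null space $\mathcal N_p(S)$, so the motion is BPE if and only if $\nu_p(S)=0$.

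Lemma 1(1) now gives necessity. Lemma 1(2), with $F=E\setminus S$, supplies the vector $q$ for sufficiency. ∎

The motion (4) has bounded velocity and acceleration, so it is an admissible reference for the controllers of Tang et al. (2021a). The set $S=E$ always satisfies the conditions of Theorem 2, which justifies the following definition.

**Definition 3.** The *excitation number* $\chi(G,p)$ is the least number of PE bearings in a periodic BPE motion with $p(0)=p$.

Without periodicity, almost no constraint remains.

**Theorem 3.** *Let $p$ be any configuration. A set $S\subseteq E$ is the set of PE bearings of some BPE motion with $p(0)=p$ if and only if $S$ contains every bridge. The motion can be chosen smooth, with bounded derivatives, and arbitrarily close to $p$.*

**Proof.** Let $e$ be a bridge. Take $x$ equal to $w\in\mathbb R^d$ on one side of $e$ and to $0$ on the other. With this $x$, inequality (2) says that $g_e$ is PE.

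Conversely, let $S$ contain all bridges. The case $S=E$ follows from Theorem 2, so assume $S\ne E$. Every singleton $\{e\}$ is closed. Indeed, any other edge $f$ has an endpoint outside $e$, and that endpoint can be displaced transversally to $\bar p_f$. For $e\notin S$, let $q^e$ be the vector given by Lemma 1(2) for $F=\{e\}$.

Choose a sequence $e_0,e_1,\dots$ in $E\setminus S$ in which every element of $E\setminus S$ has arbitrarily long consecutive runs. Let $\beta\not\equiv0$ be smooth, $1$-periodic and zero near the integers. For small $a>0$, set
$$p(t)=p+a\beta(t)\,q^{e_k},\qquad t\in[k,k+1].$$
On $[k,k+1]$, the bearing of $e_k$ is constant and all others are nonconstant. Only finitely many different pieces occur. Hence there is $c>0$ with $\int_k^{k+1}\pi_{g_f}\ge cI_d$ for all $k$ and all $f\ne e_k$. Since $G-e_k$ is connected, it follows that $\int_k^{k+1}L_B\ge c'L$, with $c'>0$ independent of $k$.

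Every window of length $2$ contains an interval $[k,k+1]$. So the motion is BPE and all bearings in $S$ are PE. Each bearing outside $S$ is constant on arbitrarily long intervals, so it is not PE. ∎

**Remark 1.** By Theorem 3, a planar quadrilateral can be BPE with no PE bearing, whereas Lemma 3 of Tang et al. (2021a) would require two. A triangle can be IBR at all times and BPE with no PE bearing, contrary to the "only if" part of their Theorem 2(2). The reason is that different bearings can rest in different windows. Both conclusions on the number of PE bearings hold for periodic motions, by Theorem 2 and (1). Theorem 1(1) is the version valid for all motions. Their stability theorems assume the BPE property itself and are not affected.

## 4 Minimal excitation of regular formations

By Theorem 2, $\chi(G,p)$ depends only on $\rho_p$ and $\nu_p$. It thus has a common value $\chi_d(G)$ at all regular configurations, and we may compute it at a generic one.

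### 4.1 Rigid components and scale-fixing sets

Formula (5) below is the known rank formula for parallel redrawings (Whiteley 1996). Formula (6) is closely related to the counts of Jackson & Keevash (2011). We derive both from Lovász's theorem, which is stated in the Appendix as Theorem 7.

**Lemma 2.** *For $F,S\subseteq E$,*
$$\rho(F)=\min\sum_i\big(d|V(F_i)|-d-1\big),\tag{5}$$
$$\nu(S)=\max\big\{d(|\mathcal P|-1)-\rho(\delta(\mathcal P))\big\}.\tag{6}$$
*The minimum is over partitions $\{F_i\}$ of $F$. The maximum is over partitions $\mathcal P$ of $V$ with $\delta(\mathcal P)\cap S=\emptyset$. Both values are computable in polynomial time.*

**Proof.** Let $p$ be generic. For $e=ij$, let $Y_e\subset\mathbb R^{dn}$ consist of the vectors with blocks $-w$ at $i$, $w$ at $j$ and $0$ elsewhere, where $w\in\mathbb R^d$. Put $Y_F=\sum_{e\in F}Y_e$. Then
$$\dim Y_F=d\,r(F),\qquad \mathcal Z_p(F)^\perp=\sum_{e\in F}(Y_e\cap p^\perp).$$
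Theorem 7 gives $\rho(F)=\min\sum_i(d\,r(F_i)-1)$. Splitting a part into its connected pieces does not increase this sum. Also $r(F_i)\le|V(F_i)|-1$, with equality when $F_i$ is connected. This proves (5).

Let $\mathcal P$ be as in (6). The vectors that are constant on each part form a space of dimension $d|\mathcal P|$. Those that also lie in $\mathcal Z_p(\delta(\mathcal P))$ belong to $\mathcal N_p(S)$. This proves "$\ge$" in (6). For $S=\emptyset$, the partition into singletons gives equality.

Let $S\ne\emptyset$. Then $\mathcal N_p(S)^\perp=\mathcal Z_p(E)^\perp+Y_S$. The first summand lies in $p^\perp$ and the second does not, so
$$\dim\mathcal N_p(S)^\perp=1+\dim\Big((Y_S\cap p^\perp)+\sum_{e\in E}(Y_e\cap p^\perp)\Big).$$
Apply Theorem 7 to the family consisting of $Y_S$ and all the $Y_e$. Let $F_0$ denote the set of edges in the part containing $Y_S$. We obtain
$$\dim\mathcal N_p(S)^\perp=\min_{F_0\subseteq E}\big\{d\,r(S\cup F_0)+\rho(E\setminus F_0)\big\}.$$
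For a minimizing $F_0$, let $\mathcal P$ consist of the connected components of $(V,S\cup F_0)$. Then $r(S\cup F_0)=n-|\mathcal P|$ and $\delta(\mathcal P)\subseteq E\setminus F_0$, which proves "$\le$". The computability statement also follows from Theorem 7. ∎

Call a nonempty set $F\subseteq E$ *rigid* if $\rho(F)=d|V(F)|-d-1$. Equivalently, for generic $p$, every $x\in\mathcal Z_p(F)$ has the form $x_i=u+sp_i$ on $V(F)$. We call $s$ the *scale* of $x$ on $F$. Single edges are rigid, and two rigid sets that share an edge have a rigid union. The maximal rigid sets thus partition $E$. They are the *rigid components* of $G$.

**Lemma 3.** *For every $F\subseteq E$, one has $\rho(F)=\sum_C\rho(F\cap C)$, where $C$ runs over the rigid components. For every $S\subseteq E$ and every component $C$, one has $\nu(S\cup C)\ge\nu(S)-1$. Finally, $\nu(S)$ does not change when $S$ is replaced by the union of the components that it meets.*

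**Proof.** Take an optimal partition of $E$ in (5). Then
$$\rho(E)\le\sum_i\rho(F_i)\le\sum_i(d|V(F_i)|-d-1)=\rho(E).$$
So each $F_i$ is rigid and lies in one component. Consequently $\rho(E)\le\sum_C\rho(C)\le\sum_i\rho(F_i)=\rho(E)$. The sum of the spaces $\mathcal Z_p(C)^\perp$ is therefore direct, which gives the first claim.

For $x\in\mathcal Z_p(E)$ and $e\in C$, the equation $\bar x_e=0$ says that the scale of $x$ on $C$ vanishes. This is one linear condition, and it is the same for all $e\in C$. The other two claims follow. ∎

For a rigid set $C$, define
$$\kappa(C):=\min\{|D|:\ D\subseteq C,\ \rho(C\setminus D)<\rho(C)\}.$$
This is the fewest deletions that destroy the bearing rigidity of $(V(C),C)$. A single edge has $\kappa=1$.

**Lemma 4.** *The following hold.*

1. *Joining two distinct vertices of a rigid set by a path of length at most $d$, with new interior vertices, gives a rigid set.*
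2. *If $C$ is rigid and $|V(C)|\ge3$, then $\kappa(C)\le\deg_C(v)-1$ for each $v\in V(C)$.*
3. *For $n\ge3$, the complete graph $K_n$ is rigid and has $\kappa=n-2$.*

**Proof.** In Item (1), subtract a translation and a multiple of $p$ so that $x$ vanishes on the rigid set. The edge vectors of the path are linearly independent, so $x$ also vanishes on the path.

In Item (2), a vertex left with one edge can slide along it while all other vertices stay fixed.

In Item (3), the upper bound follows from Item (2). We show by induction that deleting at most $n-3$ edges leaves a rigid spanning set. The case $n=3$ is Item (1). For $n\ge4$, choose a vertex $v$, incident to a deleted edge if there is one. Then $K_n-v$ has lost at most $n-4$ edges and $v$ retains at least two, so Item (1) applies. ∎

### 4.2 The excitation number

**Theorem 4.** *For $k\ge0$, let $E_k$ be the union of the rigid components $C$ with $\kappa(C)\le k$.*

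1. *At every regular configuration, the excitation number is*
$$\chi_d(G)=\sum_{k\ge0}\nu(E_k).\tag{7}$$
2. *For every regular $p$ there is a constant $c=c(G,p)>0$ with the following property. If a motion, periodic or not, satisfies (2) and $p(t)=p$, then*
$$|S_{c\sqrt\mu}(t,T)|\ \ge\ \chi_d(G).$$

**Proof.** *Item (1), lower bound.* Let $\mathcal B$ be a family of components whose union is scale-fixing. By Lemma 3, at least $\nu(E_k)$ members of $\mathcal B$ have $\kappa>k$. Summing over $k$ gives
$$\sum_{C\in\mathcal B}\kappa(C)=\sum_{k\ge0}|\{C\in\mathcal B:\kappa(C)>k\}|\ \ge\ \sum_{k\ge0}\nu(E_k).\tag{8}$$

Now let $S$ be as in Theorem 2, and let $\mathcal B$ consist of the components that $S$ meets. Their union is scale-fixing. Take $C\in\mathcal B$ and $e\in C\cap S$. Since $E\setminus S$ is closed, Lemma 3 gives
$$\rho(C\setminus S)<\rho((C\setminus S)\cup\{e\})\le\rho(C).$$
Hence $|C\cap S|\ge\kappa(C)$, and (8) bounds $|S|$ from below.

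*Item (1), upper bound.* Scan the components in nondecreasing order of $\kappa$. Keep a component whenever adding it lowers the value of $\nu$ on the union of those already kept. A discarded component imposes no new condition. So, once all components with $\kappa\le k$ have been scanned, the current value is $\nu(E_k)$. The final value is $\nu(E)=0$, and each kept component lowers the value by exactly one. The kept family $\mathcal B$ therefore gives equality in (8).

For each $C\in\mathcal B$, choose $D_C\subseteq C$ attaining $\kappa(C)$, and put $S=\bigcup_{C\in\mathcal B}D_C$. This set is scale-fixing by Lemma 3. By the minimality of $D_C$, restoring any of its edges to $C\setminus D_C$ raises the rank. Lemma 3 then shows that $E\setminus S$ is closed. Theorem 2 supplies a periodic BPE motion whose PE bearings are exactly those of $S$.

*Item (2).* Let $M$ be the constant of Lemma 5 in the Appendix, and put $c=1/M$. By Theorem 1(1), the components that meet $S_{\sqrt\mu}(t,T)$ have a scale-fixing union. Let $C$ be one of them. Choose $\tau\in[t,t+T]$ at which $\alpha_e(p,p(\tau))\ge\sqrt\mu$ for some $e\in C$, and put
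$$D=\{f\in C:\ \alpha_f(p,p(\tau))\ge c\sqrt\mu\}.$$
If $|D|<\kappa(C)$, then $\rho(C\setminus D)=\rho(C)$. Lemma 5 would then give $\alpha_e(p,p(\tau))<\sqrt\mu$, a contradiction. So each of these components contains at least $\kappa(C)$ edges of $S_{c\sqrt\mu}(t,T)$, and (8) completes the proof. ∎

**Remark 2.** The first term of (7) is $\nu(\emptyset)=d(n-1)-\operatorname{rank}L_B$, the number of free scales. The remaining terms count the extra bearings that are forced to turn. If $E$ is rigid, then (7) reduces to $\chi_d(G)=\kappa(E)$. So although one PE bearing makes a periodic IBR formation BPE, at a regular configuration a bearing can be excited alone only if deleting its edge destroys rigidity.

The next theorem gives the best lower bound that depends only on $n$, $m$ and $d$.

**Theorem 5.** *Let $n\ge3$ and $n-1\le m\le\binom n2$. The minimum of $\chi_d(G)$ over connected graphs with $n$ vertices and $m$ edges is*
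$$\max\Big\{1,\ \ d(n-1)-(d-1)m,\ \ m-\tbinom{n-1}{2}-1\Big\}.$$

**Proof.** The first two terms are lower bounds by (1). If $S$ is as in Theorem 2, it is nonempty and its complement is closed. So $\rho(E\setminus S)<\rho(E)\le dn-d-1$. By Lemma 4(3), $m-|S|\le\binom n2-(n-2)=\binom{n-1}2+1$, which gives the third bound.

For attainment, put $b=m-n+1$, and suppose first that $(d-1)b\le n-2$. Start with one edge, and join its endpoints by $b$ internally disjoint paths of length $d$. Attach the remaining $n-2-(d-1)b$ vertices as leaves. By Lemma 4, the part without the attached leaves is a rigid component with $\kappa=1$. Each attached leaf edge is a further component. Hence
$$\chi_d(G)\le n-1-(d-1)b=d(n-1)-(d-1)m.$$

Otherwise, $b\ge b_0:=\lceil(n-2)/(d-1)\rceil$. Join the endpoints of one edge by $b_0$ internally disjoint paths, of lengths between $2$ and $d$, that use all $n-2$ other vertices. This graph is rigid and has $n-1+b_0\le m$ edges. Pick an interior vertex $v$ of one path. Add edges until there are $m$, using edges at $v$ only when no others are left. Then $\deg v=\max\{2,m-\binom{n-1}2\}$, and Lemma 4(2) gives $\chi_d(G)\le\max\{1,m-\binom{n-1}2-1\}$. ∎

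## 5 Computing the excitation number

For a graph $H$ with at least $k\ge1$ edges, let $\sigma(H,k)$ be the least number of vertices that span at least $k$ edges. The *Almost-Exponential Time Hypothesis* (Almost-ETH) asserts that there is no $\gamma>0$ for which 3SAT on $N$ variables can be solved in time $O(2^{N^{1-\gamma}})$ (Manurangsi 2026).

**Theorem 6.** *Fix $d\ge2$.*

1. *For each fixed $\Delta$, the number $\chi_d(G)$ and an optimal excited set can be found in polynomial time on graphs of degeneracy at most $\Delta$. This covers planar graphs and graphs of bounded degree.*
2. *Given $H$, $k$ and an integer $\ell\ge1$, one can construct, in time polynomial in $\ell$ and the size of $H$, a generically IBR graph $G$ with*
$$\chi_d(G)=k+\ell\,\sigma(H,k).$$
3. *Deciding whether $\chi_d(G)\le K$ is NP-complete, and it is W[1]-hard with parameter $K$. Under Almost-ETH, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates $\chi_d(G)$ within a factor $2^{(\log n)^{1-\varepsilon}}$. These statements hold even for generically IBR graphs.*

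**Proof.** *Item (1).* Every component has $\kappa\le\Delta$ by Lemma 4(2). Using Lemma 2, list all inclusion-minimal sets $D$ with $\rho(E\setminus D)<\rho(E)$ and $|D|\le\Delta$. By Lemma 3, each lies in one component, and the smallest one in a component $C$ has size $\kappa(C)$. Scan these sets in nondecreasing order of size, keeping those that lower $\nu$. A later set from an already scanned component never lowers $\nu$. The procedure therefore reproduces the construction in Theorem 4.

*Item (2).* We first build a linear system, in the manner of the reductions for transversal matroids of McCormick (1983) and Joret & Vetta (2015). It has an unknown $y_a$ for each edge $a$ of $H$, and unknowns $z_{u,1},\dots,z_{u,\ell}$ for each vertex $u$. Its equations are homogeneous, with algebraically independent nonzero coefficients:

- there are $k-1$ equations involving all the $y_a$ and nothing else;
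- for each pair $(u,j)$, there is one equation involving exactly $z_{u,j}$ and the $y_a$ with $u\in a$.

There are fewer equations than unknowns. We claim that the least support of a nonzero solution has size $k+\ell\sigma$, where $\sigma=\sigma(H,k)$.

Choose $k$ edges spanned by $\sigma$ vertices. The corresponding $k+\ell\sigma$ unknowns occur in only $k-1+\ell\sigma$ equations, so they support a nonzero solution.

Conversely, let $X$ be a minimal support. A set of columns of such a generic matrix is independent exactly when it satisfies Hall's condition (Edmonds 1967). By minimality, fewer than $|X|$ equations involve $X$. Let $A$ be the set of edges $a$ with $y_a\in X$, and let $U$ be the set of their endpoints. Since $z_{u,j}$ vanishes for $u\notin U$, the set $A$ is nonempty and
$$k+\ell|U|\ \le\ |X|\ \le\ |A|+\ell|U|.$$
Thus $|A|\ge k$, so $|U|\ge\sigma$ and $|X|\ge k+\ell\sigma$. This proves the claim. Lemma 6 in the Appendix converts the system into the required graph.

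*Item (3).* Membership in NP follows from Theorem 2 and Lemma 2. For $t\ge2$, take $k=\binom t2$ and $\ell=1$. (A graph with fewer than $k$ edges has no $t$-clique.) Then $\chi_d(G)\le\binom t2+t$ if and only if $H$ has a $t$-clique. The clique problem is NP-hard, and it is W[1]-hard in $t$ (Downey & Fellows 1995).

For approximation, let $H$ have $h$ vertices and put $\zeta=2^{-(\log h)^{1-\varepsilon/2}}$. Theorem 1 of Manurangsi (2026) states that, under Almost-ETH, no polynomial-time algorithm distinguishes the following two cases:

- $H$ has a $t$-clique;
- every $t$ vertices of $H$ span at most $\zeta\binom t2$ edges.

Take $\ell=k=\binom t2$. In the first case, $\chi_d(G)\le2kt$. In the second, average over the $t$-subsets of an optimal set of $\sigma$ vertices. This gives $\zeta\ge\binom t2/\binom\sigma2\ge t^2/(2\sigma^2)$, so $\chi_d(G)\ge kt/\sqrt{2\zeta}$. The gap is at least $(8\zeta)^{-1/2}$. Since $n\le h^{O(1)}$, this exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $h$. ∎

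## 6 Examples

*A graph with too few edges for rigidity.* In the plane, join two copies of $K_5$ by a path with eight edges, so that $n=17$ and $m=28$. The bound $d(n-1)-(d-1)m$ equals $4$. The components are the eight path edges and the two cliques, and their ten scales are free. Formula (7) gives $\chi_2=10+2+2=14$. An aperiodic motion needs only the eight bridges to be PE.

*A ring of cliques.* Arrange $b\ge d+2$ cliques in a ring, with consecutive cliques sharing one agent. Denote their sizes, in increasing order, by $3\le n_1\le\dots\le n_b$. The scales satisfy only the equation $\sum_is_iv_i=0$, where $v_i$ joins the two shared agents of clique $i$. At a generic configuration, any $d$ of the $v_i$ are independent. So the cliques are the components, and any $b-d$ of them fix the scale. Hence
$$\chi_d=\sum_{i=1}^{b-d}(n_i-2),$$
and all bearings in the $d$ largest cliques can stay constant.

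*Configurations that are not regular.* Here the excitation number can be smaller or larger than $\chi_d$. In $K_n$ with $n\ge4$, place $n-1$ agents at distinct points of a line and the last one off it. This formation is IBR, and sliding one of the collinear agents along the line changes a single bearing. Thus $\chi(K_n,p)=1$, while $\chi_d(K_n)=n-2$.

For the unit cube in $\mathbb R^3$ with its twelve edges, there is one free scale for each class of parallel edges. So three bearings must vary, and moving one corner achieves this. At a regular configuration, each face is rigid by Lemma 4(1). After one edge is deleted, four faces remain that cover all vertices and are linked through common edges. Together with Lemma 4(2), this gives $\chi_3=2$.

## 7 Conclusion

The sets of PE bearings that can occur in a BPE formation have been characterized for both arbitrary and periodic motions. At regular configurations, the least number for periodic motions is given by (7). It exceeds the number of free scales whenever a redundantly rigid component has to be excited. The minimum of $\chi(G,p)$ over all configurations is not determined here. In particular, it remains open whether every generically IBR graph has a special configuration at which one excited bearing suffices.

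## A Technical results

**Theorem 7** (Lovász 1977; Raz & Wigderson 2019, Theorem 1.6 and Sections 5–7). *Let $Y_1,\dots,Y_N$ be nonzero subspaces of a real coordinate space, each spanned by rational vectors. Let $p$ have coordinates algebraically independent over $\mathbb Q$. Then*
$$\dim\sum_{i=1}^N(Y_i\cap p^\perp)=\min_{\mathcal Q}\sum_{Q\in\mathcal Q}\Big(\dim\sum_{i\in Q}Y_i-1\Big),$$
*where $\mathcal Q$ runs over the partitions of $\{1,\dots,N\}$. The right-hand side is computable in deterministic polynomial time.*

**Lemma 5.** *For each regular $p$ there is $M>0$ such that, for every rigid component $C$, every $F\subseteq C$ with $\rho(F)=\rho(C)$ and every configuration $q$,*
$$\max_{e\in C}\alpha_e(p,q)\ \le\ M\max_{e\in F}\alpha_e(p,q).$$

**Proof.** There are finitely many pairs $(C,F)$, so fix one. Put $\|x\|_C^2=\sum_{e\in C}\|\bar x_e\|^2$. The quadratic form $\sum_{e\in F}\|\pi_{g_e}\bar x_e\|^2$ has null space $\mathcal Z_p(F)=\mathcal Z_p(C)$. The quadratic form $\min_s\|x-sp\|_C^2$ vanishes on that space. So the second form is at most $M_1^2$ times the first, for some $M_1>0$.

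Normalize $\|q\|_C=1$, and let $\epsilon=\max_{e\in F}\alpha_e(p,q)$. Then $\|q-sp\|_C\le M_1\epsilon$ for some $s$. If $M_1\epsilon>1/2$, every sine is less than $2M_1\epsilon$. Otherwise $|s|\,\|p\|_C\ge1/2$, and for $e\in C$,
$$\alpha_e(p,q)\le\frac{\|\bar q_e-s\bar p_e\|}{|s|\,\|\bar p_e\|}\le\frac{2M_1\|p\|_C}{\|\bar p_e\|}\,\epsilon .\qquad∎$$

**Lemma 6.** *Consider a homogeneous linear system in unknowns $s_1,\dots,s_N$, with fewer than $N$ equations and algebraically independent nonzero coefficients. Let $\gamma$ be the least size of the support of a nonzero solution. For fixed $d\ge2$, one can construct from the zero pattern, in polynomial time, a generically IBR graph $G$ with $\chi_d(G)=\gamma$.*

**Proof.** By Hall's condition, $\gamma$ depends only on the zero pattern. Discard any equation with no nonzero coefficient, and let $J$ be the number of nonzero coefficients. A *block* is a complete graph on $N+3J+2$ vertices. As in Cong et al. (2026), large cliques protect the structure against deletions.

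*Registers.* A *register* is a block containing a distinguished vertex $o$. Registers are otherwise disjoint. There is a ground register $B_0$, a register $B_j$ for each unknown, and some auxiliary registers specified below.

Let $p$ be generic, and translate it so that $p_o=0$. Consider vectors $x$ of the form $x_i=u+sp_i$ on each block, with $u$ and $s$ depending on the block. After subtracting a translation and a multiple of $p$, we have $x=0$ on $B_0$. Then $x_i=s(B)p_i$ on each register $B$. Write $s_j=s(B_j)$.

*A gadget on three registers.* Let $B,B',B''$ be registers, not necessarily distinct, with scales $s,s',s''$. Choose distinct, previously unused vertices $w\in B$, $w'\in B'$ and $w''\in B''$, all different from $o$, and a new vertex $z$. Add

- one block containing $w$ and $z$;
- a chain of $d-1$ blocks from $z$ to $w'$, with consecutive blocks sharing one vertex;
- a similar chain from $z$ to $w''$.

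All other vertices of these blocks are new. The *joints* of the gadget are $w,w',w'',z$ and the shared vertices of the chains.

If the first block has scale $\lambda$, then $x_z=sp_w+\lambda(p_z-p_w)$. The $d$ joints of the chain to $w'$ span an affine hyperplane $\{y:\eta'^\top y=1\}$. The $d-1$ differences of consecutive joints form a basis of $\eta'^\perp$. So $x$ extends over that chain if and only if $\eta'^\top(x_{w'}-x_z)=0$, and the extension is unique. Defining $\eta''$ in the same way, the two conditions read
$$s'-s=(\lambda-s)(1-\eta'^\top p_w),\qquad s''-s=(\lambda-s)(1-\eta''^\top p_w).$$
Hence $x$ extends over the gadget, uniquely, if and only if
$$s''=(1-\theta)s+\theta s',\qquad \theta=\frac{1-\eta''^\top p_w}{1-\eta'^\top p_w}.$$
The ratio $\theta$ is a nonconstant rational function, over $\mathbb Q$, of the coordinates of the gadget's joints. Different gadgets have disjoint sets of joints, so their ratios are algebraically independent.

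*Equations.* For an equation with support $\{j_1,\dots,j_l\}$, take new auxiliary registers $A_1,\dots,A_{l-1}$, and put $A_0=A_l=B_0$. Add a gadget on $(A_{i-1},B_{j_i},A_i)$ for $i=1,\dots,l$, with ratio $\theta_i$. These gadgets determine the auxiliary scales and impose exactly the equation
$$\sum_{i=1}^{l}\Big(\theta_i\prod_{h=i+1}^{l}(1-\theta_h)\Big)s_{j_i}=0 .$$
The $\theta_i$ are rational functions of these $l$ coefficients, recovered starting from $i=l$. The coefficients of all the equations are therefore algebraically independent.

*Test edges.* For each $j$, join an unused vertex $v\ne o$ of $B_j$ to an unused vertex $v'\ne o$ of $B_0$. This edge requires $s_jp_v\in\operatorname{span}(p_v-p_{v'})$, that is, $s_j=0$. The blocks are large enough to supply all the unused vertices, and the resulting graph $G$ is simple.

Suppose that the test edges indexed by a set $X$ are deleted, and that every block remains rigid on all its vertices. Modulo translations and multiples of $p$, the null space of the bearing Laplacian is then isomorphic to the space of solutions supported in $X$. In particular, $G$ is IBR, and deleting the test edges of a minimum support destroys rigidity.

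Finally, deleting fewer than $\gamma\le N$ edges of any kind leaves every block rigid, by Lemma 4(3). It also removes too few test edges to admit a nonzero solution. Thus $\kappa(E)=\gamma$, and Theorem 4 gives $\chi_d(G)=\gamma$. ∎
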